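# A GOLDEN-RATIO LAW FOR THE VOLUME OF PLAUSIBLE OPTIMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask what fraction of a convex feasible region in $\Re^d$, $d\ge2$, remains plausibly optimal when the objective is known only to be convex, $K$ solutions are chosen in a single stage, and the number of replications grows without bound. The answer is governed by the golden ratio $\varphi$. If the solutions are sampled uniformly, the expected fraction is at most a polynomial in $d$ times $\varphi^{5d/2}/K$, for every convex objective with a unique minimizer. As $K\to\infty$, no single-stage design, deterministic or randomized, improves this worst case by more than a polynomial factor in $d$. If exact subgradients are also observed, uniform sampling leaves an expected fraction of at most $2^d/(K+1)$, and we find its worst case exactly on a ball. Since $\varphi^{5/2}\approx3.33$, a subgradient is worth exponentially many function values in this worst-case sense.

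## 1 INTRODUCTION

A screening procedure is useful to the extent that the subset it returns is small. Plumlee and Nelson (2018) showed that structural information, such as convexity, allows a procedure to discard solutions that were never simulated. They call the retained solutions plausible optima. As replications accumulate, this subset approaches the set $\mathscr S_o$ of solutions that minimize some convex function agreeing with the true objective at the simulated solutions. Further replications cannot remove the members of $\mathscr S_o$.

This article asks how much volume $\mathscr S_o$ can occupy, and whether a careful choice of the simulated solutions can reduce it. Without any bound on curvature or conditioning, it is not obvious that the fraction even decays like $1/K$. We show that it does under uniform sampling, and that the best asymptotic constant over all single-stage designs is $\varphi^{5d/2}$ up to polynomial factors in $d$.

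Later work on plausible screening has extended its statistical guarantees (Eckman et al. 2022) and incorporated gradient estimators (Eckman et al. 2021); Zhao et al. (2025) give an overview. Larson et al. (2021) describe the cones in which function values certify lower bounds on a convex function, and report that proving optimality this way is difficult already in moderate dimension. We are not aware of a bound on the volume of $\mathscr S_o$ that holds for all convex objectives. When evaluations are chosen sequentially, about $d^2$ exact values, up to logarithmic factors, are necessary and sufficient to find one highly accurate solution (Protasov 1996; Kerger 2026; Zhang et al. 2026). Those results do not say what a single batch of evaluations can rule out.

Our proofs draw on convex geometry. The upper bound uses the principle that balls minimize the volume of sets built from convex combinations (Groemer 1974; Paouris and Pivovarov 2012). We combine it with a double count of the solutions that can eliminate one another. The lower bound uses balls having a given segment as diameter, as in Elekes (1986). It also moves a point set by affine maps to expose its weaknesses, an idea that Solan et al. (2017) apply to Danzer's problem. Here a random stretching gives an arbitrary design the pair statistics of a uniform one, except along a single harmless direction.

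Section 2 fixes the setting and Section 3 states the results. Section 4 shows where the golden ratio comes from. Sections 5 and 6 prove the upper and lower bounds, Section 7 treats subgradients, and Section 8 lists what remains open.

## 2 SETTING AND GOALS

The feasible region $\mathscr X\subset\Re^d$, $d\ge2$, is compact and convex with nonempty interior. We write $|A|$ for volume and scale so that $|\mathscr X|=1$. The volume of the unit ball is $\omega_d$; comparison with a cylinder and a double cone gives $\omega_d/2\le\omega_{d-1}\le d\,\omega_d/2$.

As in Plumlee and Nelson (2018), $\mathscr M_C$ is the space of functions with a subgradient at every point of $\mathscr X$. The objective $\mu$ belongs to the set $\mathscr F$ of members of $\mathscr M_C$ with a unique minimizer. Every level set of such a function has volume zero, since it lies in the boundary of a convex sublevel set. For a finite experimental set $\mathsf X\subset\mathscr X$, let

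$$\mathscr S_o=\{x\in\mathscr X:\ x\text{ minimizes some }m\in\mathscr M_C\text{ with }m=\mu\text{ on }\mathsf X\}.$$

**Definition 1** A *design* of size $K$ is a set $\mathsf X$ of $K$ feasible solutions, possibly random, whose distribution does not depend on $\mu$. The *uniform design* $\mathsf U_K$ consists of $K$ independent uniform points of $\mathscr X$.

**Definition 2** The *residual volume* of a design is $r(\mathsf X)=\sup_{\mu\in\mathscr F}\mathbb E|\mathscr S_o|$.

Our goal is to find the smallest attainable residual volume.

**Remark 1** Let $\mathscr S$ be the set of plausible optima at confidence $1-\alpha$, computed from outputs with finite positive variances. For a fixed experimental set, as all replication counts grow,

$$(1-\alpha)|\mathscr S_o|\le\liminf\mathbb E|\mathscr S|\le\limsup\mathbb E|\mathscr S|\le|\mathscr S_o|.$$

Indeed, by Theorem 6 of Plumlee and Nelson (2018), the discrepancy of $x$ is a weighted squared distance from the sample means to a polyhedron. That polyhedron contains the true means exactly when $x\in\mathscr S_o$. If it does not, the discrepancy diverges while the cutoff stays bounded. If it does, the discrepancy is at most that of $\mu$, which is below the cutoff with probability tending to $1-\alpha$. See also Eckman et al. (2022).

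## 3 RESIDUAL VOLUME

Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^{-1}+\varphi^{-2}=1$, and put

$$R=\varphi^{5/2}=3.330\ldots$$

The first result needs no smoothness, and the minimizer may lie on the boundary.

**Theorem 1** For every $\mathscr X$ and every $K\ge1$,

$$r(\mathsf U_K)\le336\,(d+1)^6\,\frac{R^d}{K}.$$

One might hope to do better with a lattice, or with small clusters of points that mimic gradients. For large $K$, no such choice changes the base of the exponential.

**Theorem 2** Fix $d\ge2$ and $\mathscr X$. Every sequence of designs $\mathsf X_K$ of size $K$ satisfies

$$\liminf_{K\to\infty}K\,r(\mathsf X_K)\ge\frac{R^d}{1600\,d^{3/2}}.$$

For uniform sampling on a ball, the same constant is a sharp threshold.

**Theorem 3** Let $\mathscr X$ be a ball and $K=\lfloor\gamma^d\rfloor$ with $\gamma>1$ fixed. As $d\to\infty$, $r(\mathsf U_K)\to1$ if $\gamma<R$, and $r(\mathsf U_K)\to0$ if $\gamma>R$.

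Now suppose that simulating $y$ also reveals a subgradient $\xi(y)$ of $\mu$, where $\xi$ is measurable. Define $\mathscr S_o^\nabla$ as we defined $\mathscr S_o$, but require in addition that $\xi(y)$ be a subgradient of $m$ at each $y\in\mathsf X$. Let $r^\nabla$ be the supremum of $\mathbb E|\mathscr S_o^\nabla|$ over $\mu\in\mathscr F$ and $\xi$.

**Theorem 4** For every $\mathscr X$ and every $K\ge1$,

$$r^\nabla(\mathsf U_K)\le\frac{2^d}{K+1}\left(1-(1-2^{-d})^{K+1}\right),$$

with equality when $\mathscr X$ is a ball.

By Theorems 2 and 4, as the target residual volume tends to zero, any design using values alone needs at least $(R/2)^d/(1600\,d^{3/2})$ times as many solutions as uniform sampling with subgradients. Here $R/2\approx1.665$, whereas finite differences would suggest a total factor of about $d+1$.

## 4 ILLUSTRATION

The following picture motivates the proofs; only Lemma 1 is used in them. Let the objective be a very steep increasing function of $\|x\|$, so that the data reveal little beyond the ordering of the simulated solutions. Scale space so that a unit ball contains one simulated solution on average. In high dimension, a region of radius below one is then likely to be empty.

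Consider using a simulated solution $y$ to eliminate $x$. Let $w$ be the point nearest the origin on the line through them, and suppose that $y$ lies between $w$ and $x$. Write $s=\|y-w\|$, and let $\theta$ be the angle at $x$ between this line and the segment $[0,x]$.

Two conditions compete. First, some solution better than $y$ must lie beyond the hyperplane through $w$ with normal $w$. Such solutions fill a cap of base radius $s$, so we want $s\ge1$. Second, $y$ itself must be present. Its distance from the segment $[0,x]$ is $(\|x\|\cos\theta-s)\sin\theta$, and we want this to be at least one as well. The two conditions first become compatible at $\|x\|=R$.

**Lemma 1** If $0\le\theta\le\pi/2$ and $s\ge0$, then $\min(1,s)\,(R\cos\theta-s)\sin\theta\le1$.

*Proof of Lemma 1.* The endpoint values of $\theta$ are trivial, so let $\sigma=\sin\theta\in(0,1)$. For $s=1$ the claim is equivalent to

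$$R^2\le\frac{1+\sigma}{\sigma^2(1-\sigma)}.$$

The right side is smallest where $\sigma^2+\sigma=1$, that is, at $\sigma=\varphi^{-1}$, and there it equals $\varphi^5$. The case $s>1$ follows at once. If $s<1$, then $s(R\cos\theta-s)$ is at most $R\cos\theta-1$ when $R\cos\theta\ge2$, and at most $1$ otherwise. □

In the critical configuration $s=1$ and $\|x-w\|=\varphi^2$. Thus $y$ divides the segment in the golden section:

$$y=\varphi^{-1}w+\varphi^{-2}x.\tag{1}$$

The next section shows that eliminations of this one form suffice for every objective.

## 5 UNIFORM SAMPLING

Let $A$ be bounded and measurable. The *depth* of $w$ in $A$ is the infimum of $|A\cap H|$ over closed half-spaces $H$ containing $w$. Let $D_t(A)$ be the set of points of depth at least $t$. We need a lower bound on its volume when $A$ is not convex. We first bound the volume of the compact convex set

$$M_t(A)=\left\{\frac1t\int x\,g(x)\,dx:\ 0\le g\le\mathbf 1_A,\ \int g=t\right\},\qquad0<t<|A|.$$

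This is the zonoid region of Koshevoy and Mosler (1997), also called the Ulam floating body (Huang et al. 2019). The next lemma is a limiting case of the inequality of Paouris and Pivovarov (2012); we include a direct proof.

**Lemma 2** If $B$ is a ball with $|B|=|A|$, then $|M_t(A)|\ge|M_t(B)|$.

*Proof of Lemma 2.* Let $A^s$ be the Steiner symmetral of $A$ about a hyperplane through the origin, regarded as horizontal. Then $M_t(A^s)$ is symmetric about that hyperplane. Take a point of $M_t(A^s)$ at height $h\ge0$, represented by $g$. Let $l(v)$ be the measure of the vertical fiber of $A$ over $v$, and $k(v)$ the mass of $g$ over $v$. Placing this mass at the top of each fiber of $A^s$ shows that $th\le\frac12\int k(l-k)\,dv$.

In each fiber of $A$, select either the highest or the lowest part of measure $k$. The quantile function of a fiber increases at rate at least one, so the vertical moments of these two parts differ by at least $k(l-k)$. The two selections give points of $M_t(A)$ that have the same horizontal position as the original point and differ in height by at least $2h$. Comparing vertical chords gives $|M_t(A)|\ge|M_t(A^s)|$.

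Some sequence of successive symmetrals converges in measure to a ball (Brascamp et al. 1974), and all of them lie in a fixed ball. The support function of $M_t(A)$ is $u\mapsto\min_c\{c+t^{-1}\int_A(u^\top x-c)_+dx\}$, which converges along this sequence. Hence the volumes converge too. □

The set $M_t(A)$ may contain points of very small depth, because distant parts of $A$ can move a barycenter. Trimming those parts costs only a polynomial factor.

**Lemma 3** If $|A|=V>0$ and $t'=V\varphi^{-d/2}/(3(d+1)^5)$, then $|D_{t'}(A)|\ge V\varphi^{-d}/6$.

*Proof of Lemma 3.* Put $t=(d+1)^3t'$ and $D=D_t(A)$. The complement of $D$ is the union of the open half-spaces containing less than $t$ of the volume of $A$, so $D$ is compact and convex.

Suppose a closed half-space $H$ misses $D$. Helly's theorem, applied within the intersection of $H$ with a closed ball containing $A$, shows that $d+1$ of these open half-spaces cover $A\cap H$. Hence $|A\cap H|\le(d+1)t$, and the same bound follows for open half-spaces missing $D$. Since $V>2(d+1)t$, the set $D$ lies in no hyperplane.

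Let $\Delta$ be a simplex of maximum volume in $D$, and move its centroid to the origin. Maximality gives $D\subseteq-d\Delta$, and $-d\Delta\subseteq d^2\Delta\subseteq d^2D$. The complement of $-d\Delta$ is a union of $d+1$ open half-spaces missing $D$. Therefore $A'=A\cap(-d\Delta)$ satisfies

$$|A'|\ge V-(d+1)^2t\ge2V/3,\qquad A'\subseteq d^2D.$$

Consider a ball of volume $|A'|$ and radius $a$. Its cap above height $a/\varphi$ contains a cone of base radius $a\varphi^{-1/2}$ and height $a\varphi^{-2}$. This cone has volume at least $|A'|\varphi^{-(d+3)/2}/(2d)\ge t$. So $M_t$ of the ball contains the concentric ball of radius $a/\varphi$, and Lemma 2 gives

$$|M_t(A')|\ge\tfrac23V\varphi^{-d}.\tag{2}$$

We claim that $\frac d{d+1}M_t(A')\subseteq D_{t'}(A)$. Let $w\in M_t(A')$, $u\ne0$ and $H=\{x:u^\top x\ge\frac d{d+1}u^\top w\}$. Write $h=\max_{x\in D}u^\top x>0$. If $u^\top w\le h$, then $H$ meets $D$, so $|A\cap H|\ge t$. Otherwise $u^\top x\le d^2u^\top w$ on $A'$. Splitting the integral that represents $w$ over $H$ and its complement gives

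$$t\,u^\top w\le t\,\frac d{d+1}\,u^\top w+|A\cap H|\,d^2\,u^\top w.$$

Thus $|A\cap H|\ge t/(d^2(d+1))\ge t'$, which proves the claim. The lemma follows from (2) and $(d/(d+1))^d\ge1/e$. □

**Definition 3** Let $x,y\in\mathscr X$, and let $w$ be determined by (1). For $\tau>0$, we call $y$ a *$\tau$-witness* for $x$ if $w$ has depth at least $\tau$ in $\{z\in\mathscr X:\mu(z)<\mu(y)\}$. The set of $\tau$-witnesses for $x$ is $W_\tau(x)$.

The main step is to show that few solutions are short of witnesses.

**Lemma 4** Let $\Gamma=6(d+1)^5R^d$. For all $\mu\in\mathscr F$ and $\tau>0$, the set $B_\tau=\{x\in\mathscr X:|W_\tau(x)|<\tau/6\}$ has volume at most $\Gamma\tau$.

*Proof of Lemma 4.* Otherwise choose $A\subseteq B_\tau$ of volume $V=\Gamma\tau$. In Lemma 3 we then have $t'=2\tau\varphi^{2d}$. Fix $w\in D_{t'}(A)$. Because its depth is positive, $w\in\mathscr X$. Contracting $A$ toward $w$ gives

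$$A_w=\varphi^{-1}w+\varphi^{-2}A\subseteq\mathscr X,$$

in which $w$ has depth at least $2\tau$.

Level sets have volume zero, so there is a $c$ with $|A_w\cap\{\mu\ge c\}|=\tau$. Then $w$ has depth at least $\tau$ in $A_w\cap\{\mu<c\}$. Consequently each $y\in A_w\cap\{\mu\ge c\}$ is a $\tau$-witness for the point $x\in A$ that corresponds to it under (1). These points $x$ fill volume $\tau\varphi^{2d}$.

Now integrate over $w$. For fixed $x$, the map $w\mapsto y$ multiplies volume by $\varphi^{-d}$. By Fubini's theorem and Lemma 3,

$$\int_A|W_\tau(x)|\,dx\ge\varphi^{-d}\cdot\tau\varphi^{2d}\cdot\frac{V\varphi^{-d}}6=\frac{V\tau}6.$$

This contradicts $A\subseteq B_\tau$. □

To pass from depth to samples we use the main inequality of Hayakawa et al. (2023). It states that if every closed half-space containing $w$ has probability at least $\kappa>0$ under a distribution on $\Re^d$, then for some integer $n_0\le(3d+1)/\kappa$, the convex hull of $n_0$ independent draws contains $w$ with probability at least $1/2$.

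*Proof of Theorem 1.* Suppose that $y\in\mathsf U_K$ and that the point $w$ in (1) lies in the convex hull of simulated solutions strictly better than $y$. Every convex interpolant $m$ then has $m(w)<m(y)$, and hence $m(x)>m(y)$. So $x\notin\mathscr S_o$.

Fix $\tau>0$ and $x\in\mathscr X\setminus B_\tau$. A witness exists, so $\tau\le1$. The first $\lceil K/2\rceil$ simulated solutions contain no $\tau$-witness for $x$ with probability at most $e^{-K\tau/12}$. Otherwise, condition on the first witness $y$, and let $p=|\{\mu<\mu(y)\}|$.

Apply the cited inequality to the uniform distribution on $\{\mu<\mu(y)\}$, with $\kappa=\tau/p$. Divide the remaining simulated solutions into blocks of size $b=\lceil(3d+1)/\tau\rceil\le3(d+1)/\tau$. The number of solutions in a block that are better than $y$ is binomial with mean $bp\ge n_0$, so it is at least $n_0$ with probability at least $1/2$. Each of the $\lfloor K/(2b)\rfloor$ blocks therefore eliminates $x$ with probability at least $1/4$, independently of the others. Thus

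$$\mathbb P(x\in\mathscr S_o)\le e^{-K\tau/12}+\left(\frac34\right)^{\lfloor K/(2b)\rfloor}\le\frac73\exp\left(-\frac{K\tau}{24(d+1)}\right).$$

For every $\tau$, Lemma 4 shows that this bound holds outside a set of volume at most $\Gamma\tau$. Integrating the decreasing rearrangement of $x\mapsto\mathbb P(x\in\mathscr S_o)$ gives

$$\mathbb E|\mathscr S_o|\le\frac73\int_0^\infty\exp\left(-\frac{Kv}{24(d+1)\Gamma}\right)dv=\frac{56(d+1)\Gamma}K.\qquad\square$$

## 6 ARBITRARY DESIGNS

The hard objectives are high powers of ellipsoidal norms. We begin with a sufficient condition for a solution to survive.

**Definition 4** A point $x$ is *sheltered* from a finite set $\Pi\subset\Re^d$ if the points of $\Pi$ have distinct nonzero norms and, for each $y\in\Pi$, there is a vector $n_y$ with

$$n_y^\top(x-y)<0\quad\text{and}\quad n_y^\top(z-y)<0\ \text{ for all }z\in\Pi\text{ with }\|z\|<\|y\|.$$

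**Lemma 5** Let $J$ be an invertible affine map and $\mu_q(\cdot)=\|J(\cdot)\|^q$. If $x\in\mathscr X$ and $J(x)$ is sheltered from $J(\mathsf X)$, then for all large $q$, the solution $x$ is the unique minimizer of a function in $\mathscr M_C$ that agrees with $\mu_q$ on $\mathsf X$.

*Proof of Lemma 5.* We may take $J$ to be the identity. Scale each $n_y$ so that the inner products in Definition 4 are at most $-1$. The affine function

$$a_y(v)=\|y\|^q\left(1+n_y^\top(v-y)\right)$$

equals $\mu_q$ at $y$. It is nonpositive at $x$ and at the simulated solutions of smaller norm. For large $q$, it is also below $\mu_q$ at those of larger norm. Take $m(v)=\max\{\epsilon\|v-x\|,\max_ya_y(v)\}$ with $\epsilon>0$ sufficiently small. □

Next we show that a point is sheltered unless the design contains one badly placed point or one badly placed pair. Write $v^{(1)}$ for the first coordinate of $v$, and $\bar v$ for $v$ with that coordinate set to zero. Put $\delta=1/d$ and $\eta=4^{-d}/2$. Call $v\ne0$ *oblique* if $\|\bar v\|\ge\eta|v^{(1)}|$. Finally, let

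$$Z=\{x:\ |x^{(1)}|<\delta,\ \ 0<\|\bar x\|^2\le R^2-\delta^2\}.$$

Its volume is

$$|Z|=2\delta\,\omega_{d-1}(R^2-\delta^2)^{(d-1)/2}\ge\frac{\omega_{d-1}R^d}{2d}.\tag{3}$$

**Lemma 6** For each $x\in Z$ there are compact sets $F\subseteq\{y:\|y\|\le4\}$ and $G\subseteq\{(y,z):\|y\|\le4\}$ with

$$|F|\le23\,\omega_{d-1},\qquad|G|\le44\,d\,\omega_{d-1}^2,$$

and the following property. Suppose that the points of a finite set $\Pi$ have distinct nonzero norms, that none lies in $F$, and that no pair $(y,z)$ of them with $z-y$ oblique lies in $G$. Then $x$ is sheltered from $\Pi$.

*Proof of Lemma 6.* Call the line spanned by $\bar x$ the axis. For any $y$, let $y_\perp$ be its component orthogonal to the axis, and let $\beta=\|y_\perp\|$. Note that $y_\perp^{(1)}=y^{(1)}$. Define

$$F=\{y:\ \|y\|\le4,\ \text{and either }\beta\le1+\delta\text{ or }|y^{(1)}|\le4\eta\}.$$

Then $|F|\le8(1+\delta)^{d-1}\omega_{d-1}+8\eta\,4^{d-1}\omega_{d-1}\le23\,\omega_{d-1}$.

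Associate with $y$ the point $p=\bar x+\delta y_\perp/\beta$. If $\beta=0$, use any unit vector orthogonal to the axis in place of $y_\perp/\beta$. We have $\|p\|\le R$ and $y^\top x\le y^\top p$. Call $y$ *active* if $y^\top(p-y)\ge0$. This means that $y$ lies in the ball with diameter $[0,p]$, and it implies $\|y\|\le R<4$.

Let $y$ be active with $\beta\ge1+\delta$. Let $w$ be the point nearest the origin on the line through $p$ and $y$, and put $s=\|y-w\|$. Activity says that $y$ lies between $w$ and $p$. If $\theta$ is the angle at $p$ between this line and $[0,p]$, the distance from $y$ to $[0,p]$ is $(\|p\|\cos\theta-s)\sin\theta$. This segment stays within $\delta$ of the axis, so Lemma 1 gives

$$\min(1,s)\,(\beta-\delta)\le1.\tag{4}$$

Moreover, $y$ lies between $w$ and $p$ and is farther from the axis than $p$. Hence

$$w_\perp=c\,y_\perp\quad\text{for some }c\ge1.\tag{5}$$

Let $G$ consist of the pairs $(y,z)$ with $y$ active, $\beta\ge1+\delta$ and $\|z-w\|\le1/(\beta-\delta)$. This set is compact. Using $\beta/(\beta-\delta)\le1+\delta$,

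$$|G|\le8\int_{1+\delta}^\infty(d-1)\omega_{d-1}\beta^{d-2}\,\frac{\omega_d}{(\beta-\delta)^d}\,d\beta\le8e\,d\,\omega_{d-1}\omega_d\le44\,d\,\omega_{d-1}^2.$$

Now let $\Pi$ satisfy the hypotheses, and let $y\in\Pi$. If $y$ is not active, then $n_y=y$ meets Definition 4. Suppose $y$ is active. Since $y\notin F$, we have $\beta>1+\delta$ and $|y^{(1)}|>4\eta$, and (4) gives $s\le1/(\beta-\delta)$. We show that $n_y=w$ works. By (5) and $|x^{(1)}|<\delta$,

$$w^\top x<w^\top p=w^\top y.$$

Let $z\in\Pi$ have $\|z\|<\|y\|$, and put $v=z-y$. Suppose first that $v$ is oblique. If $w^\top v\ge0$, then $w^\top z\ge\|w\|^2$, so

$$\|z-w\|^2<\|y\|^2-\|w\|^2=s^2.$$

This would place $(y,z)$ in $G$, so $w^\top v<0$.

Suppose instead that $v$ is not oblique. We have $\|w\|\le\|y\|\le4$, and by (5), $|w^{(1)}|\ge|y^{(1)}|>4\eta$. The signs of $y^\top v$ and $w^\top v$ are therefore those of $y^{(1)}v^{(1)}$ and $w^{(1)}v^{(1)}$, which agree by (5). Since $\|z\|<\|y\|$ forces $y^\top v<0$, again $w^\top v<0$. □

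Lemma 6 places no restriction on pairs that are nearly parallel to the first coordinate. This matters because a strong stretch in that coordinate makes almost every pair nearly parallel to it. The remaining pairs are, on average, no more frequent than under uniform sampling. Set

$$\lambda=\frac1{200\sqrt d\,\omega_{d-1}}.$$

Let $b$ be uniform on the ball $B$ of radius $8d$ about the origin, and let $O$ be an independent uniformly random orthogonal matrix. Let $T_N$ be the linear map that multiplies the first coordinate by $N/\lambda$ and fixes the others.

**Lemma 7** Let $Y_j\subset\Re^d$ be finite sets and $N_j\to\infty$. Suppose that the counting measure of $Y_j$, divided by $N_j$, converges vaguely to $\rho$ times Lebesgue measure, where $0\le\rho\le2$. Put $\Pi_j=T_{N_j}O(Y_j-b)$. Then for each $x\in Z$,

$$\liminf_{j\to\infty}\mathbb P(x\text{ is sheltered from }\Pi_j)\ge\tfrac12.$$

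*Proof of Lemma 7.* Write $N=N_j$ and $T=T_N$, and assume $N\ge\lambda$. The points of $\Pi_j$ have distinct nonzero norms almost surely. Given $O$, the image of a point $y\in Y_j$ has density at most $\lambda/(N|B|)$, and it can have norm at most $4$ only if $\|y\|\le8d+4$. Let $Y_j'$ be the set of $y\in Y_j$ meeting this last condition. Then

$$\lim_{j\to\infty}\frac{\#Y_j'}{N|B|}=\rho\left(1+\frac1{2d}\right)^d\le4.\tag{6}$$

With $F$ and $G$ from Lemma 6, the expected number of points of $\Pi_j$ in $F$ is thus at most $4\lambda|F|+o(1)$.

To count pairs, consider the function $v\mapsto|\{y:(y,y+v)\in G\}|$. It is bounded, compactly supported and upper semicontinuous, and its integral is $|G|$. Choose a continuous, compactly supported majorant $\psi$ with $\int\psi\le45\,d\,\omega_{d-1}^2$. With $u$ uniform on the unit sphere, define

$$H_j(v)=N\,\mathbb E\left[\psi(\|v\|Tu)\,\mathbf 1\{Tu\text{ is oblique}\}\right].$$

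The images of $y$ and $z$ differ by $TO(z-y)$, which does not depend on $b$. Averaging first over $b$ and then over $O$, the expected number of pairs of $\Pi_j$ in $G$ with oblique difference is at most

$$\frac{\lambda}{N|B|}\sum_{y\in Y_j'}\ \frac1N\sum_{z\in Y_j}H_j(z-y).\tag{7}$$

If $Tu$ is oblique, then $|u^{(1)}|\le\lambda/(\eta N)$ and $1\le\|Tu\|\le1+1/\eta$. The first of these events has probability $O(1/N)$. Hence the functions $H_j$ are uniformly bounded and equicontinuous, and they have a common compact support. Also,

$$\int H_j\le N\int\psi(Tv)\,dv=\lambda\int\psi.$$

By the Arzelà–Ascoli theorem, vague convergence is uniform over such a family and its bounded translates. So the inner average in (7) is at most $2\lambda\int\psi+o(1)$, uniformly in $y\in Y_j'$. By (6), the whole of (7) is at most $8\lambda^2\int\psi+o(1)$.

Lemma 6 now bounds the probability that $x$ is not sheltered by

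$$\frac{92}{200\sqrt d}+\frac{360}{200^2}+o(1),$$

which is eventually below $1/2$. □

*Proof of Theorem 2.* Pass to a subsequence along which $K\,r(\mathsf X_K)$ tends to its lower limit. The probability measures on $\mathscr X$ form a compact metric space under weak convergence. After passing to a further subsequence and using Skorokhod's representation, we may assume that the empirical distributions of the $\mathsf X_K$ converge almost surely to a random probability measure $\pi$. Take $b$ and $O$ independent of the designs.

For $a\in\mathscr X$ and $\ell\in\{1,1/2,1/3,\ldots\}$, define the random affine map

$$J(x)=T_{K\ell^d}\,O\left(\frac{x-a}\ell-b\right).$$

It multiplies volume by $K/\lambda$. Let

$$g_K(a,\ell)=K\ \mathbb E_{b,O}\,\bigl|\{x\in\mathscr X:J(x)\text{ is sheltered from }J(\mathsf X_K)\}\bigr|.$$

For $q\ge2$, the objective $\|J(\cdot)\|^q$ belongs to $\mathscr F$ and is independent of the design. Lemma 5 and Fatou's lemma, with $q\to\infty$, give

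$$\mathbb E\,g_K(a,\ell)\le K\,r(\mathsf X_K).\tag{8}$$

Fix a realization of the designs, and let $\rho(\cdot)$ be the density of the absolutely continuous part of $\pi$. By Lebesgue's differentiation theorem, for almost every $a$ the measures $\ell^{-d}\pi(a+\ell\,\cdot)$ converge vaguely, as $\ell\to0$, to $\rho(a)$ times Lebesgue measure. Since $\int\rho\le1$, the interior points $a$ having this property and $\rho(a)\le2$ fill volume at least $1/2$. We claim that each of them satisfies

$$\liminf_{\ell\to0}\ \liminf_{K\to\infty}\ g_K(a,\ell)\ge\lambda|Z|/2.\tag{9}$$

Choose $\ell_j\to0$, and then $K_j$, so that $g_{K_j}(a,\ell_j)$ tends to the left side of (9). By taking each $K_j$ large enough, we can also ensure that $Y_j=(\mathsf X_{K_j}-a)/\ell_j$ and $N_j=K_j\ell_j^d$ satisfy the hypotheses of Lemma 7. For large $j$, the set $J^{-1}(Z)$ lies within $(8d+4)\ell_j$ of $a$, and hence in $\mathscr X$. Therefore

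$$g_{K_j}(a,\ell_j)\ge\lambda\int_Z\mathbb P(x\text{ is sheltered from }\Pi_j)\,dx,$$

and (9) follows from Lemma 7 and Fatou's lemma.

Finally, integrate (9) over $a$ and take the expectation over the designs. Fatou's lemma, (8) and (3) yield

$$\liminf_{K\to\infty}K\,r(\mathsf X_K)\ge\frac{\lambda|Z|}4\ge\frac{R^d}{1600\,d^{3/2}}.\qquad\square$$

*Proof of Theorem 3.* The case $\gamma>R$ follows from Theorem 1. For $\gamma<R$, let $J$ be a similarity taking $\mathscr X$ to the ball of radius $(R^2-\delta^2)^{1/2}$ about the origin. Every nonzero point of this ball lies in $Z$ after a rotation of coordinates. The set $J(\mathsf U_K)$ has intensity at most

$$\lambda'=\frac K{\omega_d(R^2-\delta^2)^{d/2}},$$

and its pairs have intensity at most $\lambda'^2$. By Lemma 6, each nonzero point of the ball fails to be sheltered with probability at most

$$23\,\lambda'\omega_{d-1}+44\,d\,(\lambda'\omega_{d-1})^2.$$

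This tends to zero because $\lambda'\omega_{d-1}=O(d(\gamma/R)^d)$. Lemma 5 and Fatou's lemma complete the proof. □

**Remark 2** The lower bound is not specific to the method of plausible optima. Suppose the noise is additive with a distribution that does not depend on the objective. The two objectives in Lemma 5 then generate identically distributed data. Any procedure with confidence $1-\alpha$ throughout $\mathscr F$, for every experimental set, must therefore retain $x$ with probability at least $1-\alpha$. So Theorem 2 holds for the expected volume of its output, with an extra factor $1-\alpha$, however many replications it uses.

## 7 SUBGRADIENT INFORMATION

With subgradients, the midpoint of two solutions almost always eliminates one of them. The feasible solutions thus form a tournament, and we use a continuous form of the score inequality of Landau (1953).

*Proof of Theorem 4.* If $\xi(y)^\top(x-y)>0$ for a simulated solution $y$, then $x\notin\mathscr S_o^\nabla$. Hence

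$$\mathbb E|\mathscr S_o^\nabla|\le\int_{\mathscr X}(1-t(x))^K\,dx,\qquad t(x)=|\{y\in\mathscr X:\xi(y)^\top(x-y)>0\}|.$$

Let $A\subseteq\mathscr X$ be measurable. For $x,x'\in A$, put $y=(x+x')/2$. Since $\xi$ can vanish only at the minimizer, $\xi(y)^\top(x-y)\ne0$ for almost every pair. Its sign reverses when $x$ and $x'$ are exchanged, so it is positive on a set of pairs of measure $|A|^2/2$. For fixed $x$, the map $x'\mapsto y$ multiplies volume by $2^{-d}$. Thus

$$\int_At(x)\,dx\ge2^{-d}|A|^2/2.$$

Let $t^*$ be the increasing rearrangement of $t$ on $[0,1]$. We have shown that $\int_0^v(t^*(s)-2^{-d}s)\,ds\ge0$ for every $v\in[0,1]$. The function $h(t)=(1-t)^K$ is convex and decreasing on $[0,1]$, so

$$\int_0^1\left[h(2^{-d}s)-h(t^*(s))\right]ds\ge\int_0^1\left[-h'(t^*(s))\right]\left(t^*(s)-2^{-d}s\right)ds\ge0.$$

The last inequality holds because $-h'(t^*(\cdot))$ is nonnegative and nonincreasing, and hence is a mixture of indicators of intervals $[0,v]$. Evaluating $\int_0^1h(2^{-d}s)\,ds$ gives the stated bound.

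Now let $\mathscr X$ be a ball about the origin and $\mu(x)=\|x\|^q$. Suppose no simulated solution lies in the closed ball with diameter $[0,x]$, so that $y^\top(x-y)<0$ for all $y\in\mathsf U_K$. The tangent plane at $y$ takes the value

$$\|y\|^q\left(1+q\,\frac{y^\top(x-y)}{\|y\|^2}\right)$$

at $x$, which is negative for large $q$. Then $x$ minimizes the maximum of zero and all these tangent planes, so $x\in\mathscr S_o^\nabla$. The supposed event has probability $h(2^{-d}s)$, where $s=\omega_d\|x\|^d$. When $x$ is uniform on $\mathscr X$, this $s$ is uniform on $[0,1]$. Letting $q\to\infty$ gives equality. □

## 8 CONCLUDING REMARKS

For single-stage screening under convexity alone, the smallest worst-case expected volume of the plausible optima is, for large $K$, equal to $\varphi^{5d/2}/K$ up to polynomial factors in the dimension. Uniform sampling attains this order, and the proof uses only the ranking of the simulated solutions. With exact subgradients, the base for uniform sampling drops to $2$.

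These results describe the limit of many replications, and they do not say how many replications are needed to approach it. The objectives in Theorem 2 are steep and become more elongated as $K$ grows, so better designs may exist for a fixed, well-conditioned objective. We have not determined the correct polynomial factor between Theorems 1 and 2. Finally, Theorem 1 uses randomization. By Lemma 5, a deterministic design with the same guarantee would leave no empty ellipsoid in $\mathscr X$ of volume greater than a constant times $1/K$. Finding such sets is the Danzer–Rogers problem, which we do not address.

## REFERENCES

Brascamp, H. J., E. H. Lieb, and J. M. Luttinger. 1974. "A General Rearrangement Inequality for Multiple Integrals". *Journal of Functional Analysis* 17(2):227–237.

Eckman, D. J., M. Plumlee, and B. L. Nelson. 2021. "Flat Chance! Using Stochastic Gradient Estimators to Assess Plausible Optimality for Convex Functions". In *Proceedings of the 2021 Winter Simulation Conference*. Piscataway, NJ: IEEE.

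Eckman, D. J., M. Plumlee, and B. L. Nelson. 2022. "Plausible Screening Using Functional Properties for Simulations with Large Solution Spaces". *Operations Research* 70(6):3473–3489.

Elekes, G. 1986. "A Geometric Inequality and the Complexity of Computing Volume". *Discrete & Computational Geometry* 1:289–292.

Groemer, H. 1974. "On the Mean Value of the Volume of a Random Polytope in a Convex Set". *Archiv der Mathematik* 25:86–90.

Hayakawa, S., T. Lyons, and H. Oberhauser. 2023. "Estimating the Probability That a Given Vector Is in the Convex Hull of a Random Sample". *Probability Theory and Related Fields* 185:705–746.

Huang, H., B. A. Slomka, and E. M. Werner. 2019. "Ulam Floating Bodies". *Journal of the London Mathematical Society* 100(2):425–446.

Kerger, P. 2026. "Closing the Oracle-Complexity Gap in Derivative-Free Convex Optimization: A Near-Quadratic Lower Bound from Exact Function Values". arXiv:2607.13335.

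Koshevoy, G., and K. Mosler. 1997. "Zonoid Trimming for Multivariate Distributions". *Annals of Statistics* 25(5):1998–2017.

Landau, H. G. 1953. "On Dominance Relations and the Structure of Animal Societies: III. The Condition for a Score Structure". *Bulletin of Mathematical Biophysics* 15:143–148.

Larson, J., S. Leyffer, P. Palkar, and S. M. Wild. 2021. "A Method for Convex Black-Box Integer Global Optimization". *Journal of Global Optimization* 80:439–477.

Paouris, G., and P. Pivovarov. 2012. "A Probabilistic Take on Isoperimetric-Type Inequalities". *Advances in Mathematics* 230(3):1402–1422.

Plumlee, M., and B. L. Nelson. 2018. "Plausible Optima". In *Proceedings of the 2018 Winter Simulation Conference*. Piscataway, NJ: IEEE.

Protasov, V. Yu. 1996. "Algorithms for Approximate Calculation of the Minimum of a Convex Function from Its Values". *Mathematical Notes* 59(1):69–74.

Solan, O., Y. Solomon, and B. Weiss. 2017. "On Problems of Danzer and Gowers and Dynamics on the Space of Closed Subsets of $\mathbb R^d$". *International Mathematics Research Notices*. arXiv:1510.07179.

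Zhang, H., C. Zhang, Z. Qi, and Z. Lin. 2026. "Near-Optimal Lower Bounds for Randomized Algorithms in Exact Value Zeroth-Order Convex Optimization". arXiv:2607.16558.

Zhao, J., G. Keslin, D. J. Eckman, and B. L. Nelson. 2025. "Methods of Plausible Inference: The Definitive Cookbook". In *Proceedings of the 2025 Winter Simulation Conference*. Piscataway, NJ: IEEE.
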